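# A Short Proof of Corrected Bounds for Kernel Ridge Heritability Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bley, Lei, Zhou and Shen estimate broad-sense heritability from the fitted values and residuals of kernel ridge regression. Their main theorem consists of four asymptotic bounds for the two variance estimators. We give a short proof of stronger bounds for three of these, and of a corrected form of the fourth, using Chebyshev's inequality and one application of the Cauchy–Schwarz inequality. Our bounds need no spectral gap, no restriction on the regularization parameter and no alignment of the signal with the kernel. The fourth original bound is false as printed. Two of its coefficients must be changed, and we give a counterexample for each.

**Keywords:** Genetic Heritability, Kernel Ridge Regression, Linear Smoothers, Quadratic Forms

## 1 Introduction

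Heritability is the share of the variation in a trait that can be attributed to genotype. Its narrow-sense version counts additive effects only, while its broad-sense version also counts dominance and interactions. If a trait $Y$ depends on a vector $\boldsymbol Z$ of single nucleotide polymorphisms (SNPs) through $Y=g(\boldsymbol Z)+\epsilon$, the broad-sense heritability is

$$
H^2=\frac{\mathrm{Var}[g(\boldsymbol Z)]}{\mathrm{Var}[g(\boldsymbol Z)]+\mathrm{Var}[\epsilon]}.
$$

Much of the statistical literature takes $g$ to be linear. For example, Yang et al. (2010) used a linear mixed model to measure the joint contribution of common SNPs to height. Dicker and Erdogdu (2017) studied variance component estimators through general results on quadratic forms. More recently, Wang and Lin (2026) used weighted Gram matrices to accommodate heterogeneous effect sizes.

To allow a nonlinear $g$, Bley et al. (2024) fitted it by kernel ridge regression. Their Theorem 7 bounds the resulting genetic and residual variance estimators from above and below. Its proof, the only one we know of, splits the estimators into six terms and treats them in six propositions. It uses the sub-Gaussian Hoeffding and Hanson–Wright inequalities, together with an eigenvector expansion controlled by a spectral gap.

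Three observations shorten the argument.

1. The residual bounds follow from the norm of the response vector, so the residuals need not be decomposed.
2. The signal term in the lower bound for the genetic variance is never positive under the stated hypotheses, so it needs no spectral estimate.
3. The signal term in the upper bound is controlled by an inequality valid for every vector, in which the second eigenvalue does not appear.

The upper bound for the genetic variance cannot be proved exactly as printed, because it is false. We prove a corrected version, together with the other three bounds as printed, under the original hypotheses.

Section 2 introduces the estimator and states the results. Section 3 gives the counterexamples, and Section 4 discusses sharpness and scope. Proofs are in Appendix A.

*Notations*: Vectors and matrices are set in bold. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. We write $\boldsymbol u=\boldsymbol 1_n/\sqrt n$ for the normalized vector of ones and $\boldsymbol P=\boldsymbol I_n-\boldsymbol u\boldsymbol u^T$ for the centering matrix. The statement $X_n\le X_n'+o_p(1)$ means that the positive part of $X_n-X_n'$ is $o_p(1)$, and similarly for $O_p$.

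## 2 Methodology

The observations follow the model

$$
Y_i=g(\boldsymbol Z_i)+\epsilon_i,\qquad i=1,\dots,n.
$$

The $\boldsymbol Z_i\in\mathbb R^p$ are i.i.d. The errors are i.i.d., independent of the $\boldsymbol Z_i$, with mean zero and variance $\sigma_\epsilon^2$. The function $g$ lies in the reproducing kernel Hilbert space $\mathcal H_K$ of a positive semidefinite kernel $K$. Put $\boldsymbol g=(g(\boldsymbol Z_1),\dots,g(\boldsymbol Z_n))^T$ and

$$
\mu=\mathbb E[g(\boldsymbol Z)],\qquad \sigma_g^2=\mathrm{Var}[g(\boldsymbol Z)],\qquad m=\sigma_g^2+\mu^2 .
$$

Let $l_1\ge\dots\ge l_n\ge0$ be the eigenvalues of $\boldsymbol K=[K(\boldsymbol Z_i,\boldsymbol Z_j)]$, and let $\boldsymbol v_1$ be a unit eigenvector for $l_1$. The regularization parameter $\lambda_n>0$ may depend on the $\boldsymbol Z_i$, but not on the errors. Kernel ridge regression has fitted values $\boldsymbol S\boldsymbol Y$, where

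$$
\boldsymbol S=\boldsymbol K(\boldsymbol K+n\lambda_n\boldsymbol I_n)^{-1}
$$

is symmetric with eigenvalues $s_i=l_i/(l_i+n\lambda_n)\in[0,1)$. The estimator of Bley et al. is $\hat H^2=\hat\sigma_g^2/(\hat\sigma_g^2+\hat\sigma_\epsilon^2)$, with

$$
\hat\sigma_g^2=\frac{\|\boldsymbol P\boldsymbol S\boldsymbol Y\|^2}{n-1},\qquad
\hat\sigma_\epsilon^2=\frac{\|(\boldsymbol I_n-\boldsymbol S)\boldsymbol Y\|^2}{n}.
$$

We keep their labels for the conditions. Of (C1), we use only its consequence $\mathbb E[\epsilon_1^4]<\infty$.

- **(C1)** The errors are sub-Gaussian.
- **(C2)** $\|g\|_\infty\le M$ for a constant $M$.

The first proposition identifies the contribution of the noise to $\hat\sigma_g^2$. It rests on the usual bias–variance decomposition for linear smoothers (Buja et al., 1989), which Bley et al. also use. A classical second-moment calculation for quadratic forms (see Whittle, 1960) replaces their concentration inequalities.

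**Proposition 1.** *Let $d_n=n^{-1}\sum_{i=1}^n s_i^2$. Under (C1) and (C2),*

$$
\hat\sigma_g^2=\frac1n\|\boldsymbol P\boldsymbol S\boldsymbol g\|^2+\sigma_\epsilon^2d_n+O_p(n^{-1/2}).
$$

The second proposition is deterministic and bounds the contribution of the signal. Its proof adds the losses of squared norm caused by smoothing and by centering, a standard device for composing firmly nonexpansive maps (Bauschke and Combettes, 2011, Chapter 4).

**Proposition 2.** *If $|\boldsymbol u^T\boldsymbol v_1|\ge c$ with $c\in[0,1]$, then for every $\boldsymbol x\in\mathbb R^n$,*

$$
\|\boldsymbol P\boldsymbol S\boldsymbol x\|^2\le s_1^2\left(\|\boldsymbol x\|^2-\frac{(\boldsymbol u^T\boldsymbol x)^2}{2-c^2}\right).
$$

These two propositions give the main result. The choice $c=0$ is always available, so the theorem applies to every kernel and every $\lambda_n>0$.

**Theorem 3.** *Assume (C1) and (C2), and let $c\in[0,1]$ satisfy $|\boldsymbol u^T\boldsymbol v_1|\ge c$ a.s. Then, up to an error $O_p(n^{-1/2})$ in each inequality,*

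$$
\sigma_\epsilon^2d_n\ \le\ \hat\sigma_g^2\ \le\ s_1^2\left(m-\frac{\mu^2}{2-c^2}\right)+\sigma_\epsilon^2d_n, \tag{1}
$$

$$
(1-s_1)^2(m+\sigma_\epsilon^2)\ \le\ \hat\sigma_\epsilon^2\ \le\ m+\sigma_\epsilon^2. \tag{2}
$$

We now turn to the original statement. It imposes the following further conditions almost surely. The last is unnumbered in Bley et al. (2024).

- **(C3)** For a constant $c\in(0,1]$, we have $|\boldsymbol u^T\boldsymbol v_1|\ge c$, $\ |\boldsymbol v_1^T\boldsymbol g|\ge c\|\boldsymbol g\|$ and $|\boldsymbol u^T\boldsymbol g|\ge c\|\boldsymbol g\|$.
- **(C4)** For a constant $\alpha\in(\max(2c^2-1,0),1]$, we have $c^2l_1>\beta l_2$, where $\beta=\alpha+1-c^2$.
- **(C5)** $n\lambda_n\ge\beta l_1l_2/(c^2l_1-\beta l_2)$.

The statement also presupposes the limits $\tau_i=\lim s_i$ for $i=1,2$, the limiting empirical spectral distribution $F$ of $\boldsymbol K$, and its analogue $F_{-1}$ with $l_1$ deleted. We take these limits almost surely. The case of convergence in probability reduces to this by passing to subsequences.

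With $f_n(x)=(x/(x+n\lambda_n))^2$, and with terms grouped using $m=\sigma_g^2+\mu^2$, their Theorem 7 asserts

$$
\hat\sigma_g^2\ge c^2\tau_1^2m-c^{-4}\mu^2+\sigma_\epsilon^2\int f_n\,\mathrm dF_{-1}+o_p(1), \tag{B1}
$$

$$
\hat\sigma_g^2\le \tau_1^2m-\alpha^2(\tau_2/\tau_1)^2\mu^2+(1-c)^2\sigma_\epsilon^2\int f_n\,\mathrm dF+o_p(1), \tag{B2}
$$

$$
\hat\sigma_\epsilon^2\ge(1-\tau_1)^2(m+\sigma_\epsilon^2)+o_p(1), \tag{B3}
$$

$$
\hat\sigma_\epsilon^2\le m+\sigma_\epsilon^2+o_p(1). \tag{B4}
$$

Two slips affect (B2). First, their Proposition 5 gives the coefficient $\alpha^2\tau_2^2$ for $\mu^2$, and a factor $\tau_1^2$ is lost in passing to the theorem. Second, the proof of that proposition applies the first inequality of (C3) to every eigenvector, although it is assumed only for $\boldsymbol v_1$. This puts a factor $1-c^2$ on the noise term, which the theorem prints as $(1-c)^2$. Repairing both gives

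$$
\hat\sigma_g^2\le \tau_1^2m-\alpha^2\tau_2^2\mu^2+\sigma_\epsilon^2\int f_n\,\mathrm dF+o_p(1). \tag{B2$'$}
$$

**Corollary 4 (Theorem 7 of Bley et al., corrected).** *Under (C1)–(C5), the bounds (B1), (B2′), (B3) and (B4) hold. If also $\tau_1\ge c^2$ and $\operatorname{rank}(\boldsymbol K)=o(n)$, then (B2) holds as printed.*

The rank condition is automatic for a fixed number of SNPs coded $0,1,2$, since then $\operatorname{rank}(\boldsymbol K)\le3^p$.

## 3 Counterexamples

The two scenarios below show that neither correction can be omitted. In both, the errors are normal, $n\ge2$, $c=1/2$ and $\alpha=1/4$, so that $\beta=1$. Conditions (C4) and (C5) then hold whenever $l_1>0$ and

$$
\min(l_1,n\lambda_n)\ge8l_2. \tag{3}
$$

Indeed, (3) gives $c^2l_1-\beta l_2\ge l_1/8$, so the threshold in (C5) is at most $8l_2$.

### 3.1 Scenario 1: The Coefficient of the Squared Mean

Let $Z$ be a single SNP taking the values $0,1,2$ with probabilities $1/4,1/2,1/4$. Take

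$$
K(z,z')=1+\frac{(z-1)(z'-1)}8,\qquad g(z)=\frac{z+1}2,\qquad \lambda_n=99 .
$$

The space $\mathcal H_K$ consists of the affine functions on $\{0,1,2\}$, so it contains $g$. Also $\mu=1$ and $m=9/8$.

Put $\boldsymbol\xi=(Z_i-1)_{i=1}^n$. Then $\boldsymbol K=n\boldsymbol u\boldsymbol u^T+\boldsymbol\xi\boldsymbol\xi^T/8$ and $\|\boldsymbol\xi\|^2\le n$. Hence $l_1\ge n$ and $l_2\le n/8$, which gives (3). Next,

$$
n\le\boldsymbol v_1^T\boldsymbol K\boldsymbol v_1\le n(\boldsymbol u^T\boldsymbol v_1)^2+\frac n8,
\qquad
\|\boldsymbol g-\boldsymbol 1_n\|\le\frac12\|\boldsymbol 1_n\| .
$$

Thus $\boldsymbol v_1$, with a suitable sign, and $\boldsymbol g$ each make an angle of at most $30^\circ$ with $\boldsymbol u$. All three pairwise angles are at most $60^\circ$, which gives (C3).

Almost surely $\boldsymbol 1_n^T\boldsymbol\xi/n\to0$ and $\|\boldsymbol\xi\|^2/n\to1/2$, so $l_1/n\to1$ and $l_2/n\to1/16$. Therefore $\tau_1=1/100$ and $\tau_2/\tau_1\ge1/16$. Since $\boldsymbol K$ has rank at most two, $F$ is the point mass at zero and the integral vanishes. Apart from its $o_p(1)$ term, the right side of (B2) is at most

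$$
\frac9{80000}-\frac1{4096}<0 .
$$

As $\hat\sigma_g^2\ge0$, (B2) fails whatever coefficient is placed on the integral.

### 3.2 Scenario 2: The Coefficient of the Noise

Here the rank must grow in proportion to $n$, so we use a continuous covariate. Let $Z$ be uniform on $[1,2]$, and take

$$
K(z,z')=4zz'+\mathbb 1\{z=z'\},\qquad g(z)=z,\qquad n\lambda_n=9,\qquad \sigma_\epsilon^2=1000 .
$$

The Hilbert space of a sum of kernels contains that of each summand, so $g\in\mathcal H_K$. Also $m=7/3$.

Almost surely $\boldsymbol K=4\boldsymbol g\boldsymbol g^T+\boldsymbol I_n$. Thus $l_1\ge4n+1$ and $l_2=\dots=l_n=1$, which gives (3). Moreover $\boldsymbol v_1=\boldsymbol g/\|\boldsymbol g\|$ and $\boldsymbol u^T\boldsymbol g\ge\sqrt n\ge\|\boldsymbol g\|/2$, which gives (C3).

Now $\tau_1=1$, $\tau_2=1/10$ and $F$ is the point mass at one. Hence $d_n\ge1/100=\int f_n\,\mathrm dF$, and Theorem 3 gives $\hat\sigma_g^2\ge10+o_p(1)$. However, (B2) would give

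$$
\hat\sigma_g^2\le\frac73+\frac{10}4+o_p(1),
$$

a contradiction. The first correction has no effect here because $\tau_1=1$. By increasing $\sigma_\epsilon^2$, the same example rules out every coefficient smaller than one on the noise term.

## 4 Discussion

The proof of Theorem 3 uses one second-moment calculation and one inequality between vectors. Conditions (C4) and (C5) enter only in the comparison with the original statement, as does the third part of (C3). The second part of (C3) is never used. Theorem 3 also holds, with the same proof, when $p$, $K$, $g$ and the genotype distribution vary with $n$, provided that $M$ and $\mathbb E[\epsilon_1^4]$ stay bounded.

The constant in Proposition 2 is optimal for each $c\in(0,1]$. If $\boldsymbol K$ has rank one, $\boldsymbol u^T\boldsymbol v_1=c$ and $\boldsymbol x=\boldsymbol u+(c^{-1}-c)\boldsymbol v_1$, then both sides equal $s_1^2(c^{-2}-1)$.

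Since $\hat H^2$ increases with $\hat\sigma_g^2$ and decreases with $\hat\sigma_\epsilon^2$, (1) and (2) give bounds for $\hat H^2$ whenever the resulting denominators stay away from zero. These bounds do not assert consistency. The lower bound for $\hat\sigma_\epsilon^2/\hat\sigma_g^2$ in Proposition 8 of Bley et al. is derived from (B2) and should be revised accordingly. We make no claim about the coverage statement in that proposition.

## Appendix A Proofs

### A.1 Proof of Proposition 1

Put $\boldsymbol B=\boldsymbol S\boldsymbol P\boldsymbol S$. This matrix is symmetric with $\|\boldsymbol B\|_{op}\le1$, so $\|\boldsymbol B\|_F^2\le n$. Expanding $\boldsymbol Y=\boldsymbol g+\boldsymbol\epsilon$ gives

$$
\|\boldsymbol P\boldsymbol S\boldsymbol Y\|^2-\|\boldsymbol P\boldsymbol S\boldsymbol g\|^2-\sigma_\epsilon^2\operatorname{tr}\boldsymbol B
=2\sum_i(\boldsymbol B\boldsymbol g)_i\epsilon_i+\sum_iB_{ii}(\epsilon_i^2-\sigma_\epsilon^2)+2\sum_{i<j}B_{ij}\epsilon_i\epsilon_j .
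$$

Given the $\boldsymbol Z_i$, each sum has centered, uncorrelated summands. The three terms on the right therefore have second moments at most $4\sigma_\epsilon^2M^2n$, $\ \mathbb E[\epsilon_1^4]\,n$ and $2\sigma_\epsilon^4n$. By Chebyshev's inequality, each is $O_p(\sqrt n)$. Also,

$$
\operatorname{tr}\boldsymbol B=\operatorname{tr}\boldsymbol S^2-\|\boldsymbol S\boldsymbol u\|^2=nd_n+O(1).
$$

Divide by $n-1$. Since $\|\boldsymbol P\boldsymbol S\boldsymbol g\|^2\le nM^2$ and $d_n\le1$, replacing $n-1$ by $n$ in the main terms costs $O(1/n)$. ∎

### A.2 Proof of Proposition 2

If $s_1=0$, both sides vanish. Otherwise put $\boldsymbol a=\boldsymbol S\boldsymbol x/s_1$ and $\boldsymbol b=\boldsymbol x-\boldsymbol a$. The symmetric matrix $\boldsymbol S/s_1$ has eigenvalues in $[0,1]$ and fixes $\boldsymbol v_1$. Hence $\boldsymbol a^T\boldsymbol b\ge0$ and $\boldsymbol b\perp\boldsymbol v_1$.

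The component of $\boldsymbol u$ orthogonal to $\boldsymbol v_1$ has length at most $\sqrt{1-c^2}$. By the Cauchy–Schwarz inequality,

$$
(\boldsymbol u^T\boldsymbol x)^2\le\left(|\boldsymbol u^T\boldsymbol a|+\sqrt{1-c^2}\,\|\boldsymbol b\|\right)^2\le(2-c^2)\left((\boldsymbol u^T\boldsymbol a)^2+\|\boldsymbol b\|^2\right).
$$

Therefore

$$
\|\boldsymbol x\|^2\ge\|\boldsymbol a\|^2+\|\boldsymbol b\|^2=\|\boldsymbol P\boldsymbol a\|^2+(\boldsymbol u^T\boldsymbol a)^2+\|\boldsymbol b\|^2\ge\|\boldsymbol P\boldsymbol a\|^2+\frac{(\boldsymbol u^T\boldsymbol x)^2}{2-c^2}.
$$

Multiplying by $s_1^2$ proves the claim. ∎

### A.3 Proof of Theorem 3

The quantities $\boldsymbol u^T\boldsymbol g/\sqrt n$, $\ \|\boldsymbol g\|^2/n$ and $\|\boldsymbol Y\|^2/n$ are averages of i.i.d. variables with finite variance. They equal $\mu$, $m$ and $m+\sigma_\epsilon^2$, respectively, up to $O_p(n^{-1/2})$.

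In Proposition 1, bound $\|\boldsymbol P\boldsymbol S\boldsymbol g\|^2$ below by zero and above by Proposition 2. This gives (1).

The eigenvalues of $\boldsymbol I_n-\boldsymbol S$ lie in $[1-s_1,1]$, so $(1-s_1)^2\|\boldsymbol Y\|^2\le n\hat\sigma_\epsilon^2\le\|\boldsymbol Y\|^2$. This gives (2). ∎

### A.4 Proof of Corollary 4

Since $s_1\to\tau_1$, (2) gives (B3) and (B4). It remains to compare the terms of (1) with those of the other bounds.

*The signal term in (B1).* Letting $n\to\infty$ in the third part of (C3) gives $c^2m\le\mu^2$. Hence $c^2\tau_1^2m-c^{-4}\mu^2\le0$.

*The signal term in (B2′).* By (C4), the denominator in (C5) is positive, and (C5) rearranges to

$$
\frac{\beta l_2}{n\lambda_n}\le c^2s_1. \tag{4}
$$

We have $s_2\le l_2/(n\lambda_n)$, and $\beta\ge\alpha(2-c^2)$ because $\alpha\le1$. Thus

$$
\alpha\tau_2\le\frac{c^2\tau_1}{2-c^2}. \tag{5}
$$

In particular $\alpha^2\tau_2^2\le\tau_1^2/(2-c^2)$, so the limiting signal term in (1) is at most that in (B2′).

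*The integrals.* We have $d_n=\int f_n\,\mathrm dF_n$ exactly, where $F_n$ is the empirical spectral distribution of $\boldsymbol K$. Deleting one eigenvalue changes $F_n$ by $O(1/n)$, so $F_{-1}=F$. Hence (B1) and (B2′) follow once $\int f_n\,\mathrm d(F_n-F)\to0$.

By eigenvalue interlacing, $l_2$ is nondecreasing in $n$. If it is always zero, then $d_n\le1/n$ and $\int f_n\,\mathrm dF=0$. Otherwise $n\lambda_n$ is bounded away from zero, because (4) and $\beta>c^2$ give $n\lambda_n\ge l_2$. On $[0,\infty)$ the functions $f_n$ take values in $[0,1]$ and have Lipschitz constants at most $2/(n\lambda_n)$. Under weak convergence, integrals converge uniformly over any family of functions with a common bound and a common Lipschitz constant (Dudley, 2002, Theorem 11.3.3). This gives the required limit.

*The printed bound (B2).* If $\tau_1\ge c^2$, then (5) gives $\alpha^2(\tau_2/\tau_1)^2\le\tau_1^2/(2-c^2)$. If also $\operatorname{rank}(\boldsymbol K)=o(n)$, then $d_n\le\operatorname{rank}(\boldsymbol K)/n\to0$. The upper bound in (1) then implies (B2). ∎

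## References

Bauschke, H.H., Combettes, P.L. (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.

Bley, O., Lei, E., Zhou, A., Shen, X. (2024). Estimating broad sense heritability via kernel ridge regression. arXiv:2411.00346.

Buja, A., Hastie, T., Tibshirani, R. (1989). Linear smoothers and additive models. *Annals of Statistics* 17, 453–510.

Dicker, L.H., Erdogdu, M.A. (2017). Flexible results for quadratic forms with applications to variance components estimation. *Annals of Statistics* 45, 386–414. arXiv:1509.04388.

Dudley, R.M. (2002). *Real Analysis and Probability*. Cambridge University Press.

Wang, J., Lin, X. (2026). Heritability estimation using genetic similarity representation. arXiv:2609.06392.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5, 302–305.

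Yang, J., et al. (2010). Common SNPs explain a large proportion of the heritability for human height. *Nature Genetics* 42, 565–569.
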